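# Short proofs of the error bound and sign consistency of multiple penalized regularization

Claude

*Autonomous unpublished manuscript*

We give short, self-contained proofs of the two guarantees that Cao, Wang and Yang state for multiple penalized regularization. For sign consistency, we project the fit of an arbitrary minimizer onto the relevant covariates. The projected coefficients have the correct signs, and they lower the objective unless the minimizer was already supported on those covariates. No restricted problem, sufficiency theorem or uniqueness lemma is needed. The error bound follows from two displayed inequalities, with the published constants 8 and 24. Both proofs allow the clusters to depend on the response. Parts of the printed statements are false, so we correct them and justify the corrections by counterexamples.

**Keywords and phrases:** Elastic Net, Irrepresentable condition, Projection, Restricted eigenvalue, Sign consistency.

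## 1. INTRODUCTION

Asset returns and gene expression levels often fall into blocks, some tightly correlated and others loosely. For such data, Cao, Wang and Yang [5] introduced multiple penalized regularization (MPR), which clusters the covariates and gives each cluster its own Elastic Net penalty [15]. Their theory consists of an error bound and a sign consistency theorem.

Error bounds under restricted eigenvalues were developed by Bickel, Ritov and Tsybakov [1]. Bunea [3] and Hebiri and van de Geer [6] handled an additional quadratic penalty, treating its slope at the true parameter as a perturbation, as we do. The shortest argument we know multiplies the stationarity equation by the estimation error; see Ye and Zhang [12] and, for data-dependent weights, Huang and Zhang [7].

Sign consistency is usually proved by constructing a candidate on the true support and certifying that it is the only solution. This is the route of Zhao and Yu [14], Wainwright [11] and Jia and Yu [8], and it is followed in [5]. Tropp [9] also starts from a restricted minimizer. Closest to our approach, van de Geer and Bühlmann [10, Lemmas 6.1 and 6.2] apply a projection to an arbitrary noiseless Lasso solution. Their identity involves the unknown subgradient of that solution. They therefore assume irrepresentability for all sign patterns, and they use a compatibility bound to retain the relevant variables.

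Our observation is that the signs of the solution need not be found first. The signs of its *projection* can be read off from stationarity, and one comparison of objective values then finishes the proof. We have not seen this argument elsewhere. For the error bound our claim is more modest: we abridge the method of [7, 12] and do not offer a new one.

Section 2 fixes notation, and Section 3 states the theorems. Section 4 gives the counterexamples, and Section 5 concludes. The Appendix contains the proofs, which use no result from the works above.

## 2. METHOD

Let $y=X\beta+\epsilon$ with $\epsilon\sim N(0,\sigma^2I_n)$. The design is fixed and has $p\ge2$ columns with $\|X_j\|_2^2\le n$, a normalization implicit in the tail bound of [5]. Write $S=\{j:\beta_j\neq0\}$, $q=|S|\geq 1$, $C=X^{\mathrm T}X/n$ and $C_S=X_S^{\mathrm T}X_S/n$.

Let $A_1,\dots,A_K$ be any partition of the covariates, possibly computed from $y$. For $j\in A_k$ put $a_j=\lambda_{1,k}>0$ and $d_j=\lambda_{2,k}\ge0$. An MPR estimate $\hat\beta$ is any minimizer of

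$$F(v)=\tfrac12\|y-Xv\|_2^2+\sum_{j=1}^pP_j(v_j),\qquad P_j(t)=a_j|t|+\tfrac12d_jt^2 .$$

Set $D=\operatorname{diag}(d_j)$, $\lambda_-=\min_k\lambda_{1,k}$, $\lambda_+=\max_k\lambda_{1,k}$, $d_+=\max_k\lambda_{2,k}$, and

$$\tau=2\sigma\sqrt{n\log p},\qquad L=\tau+\lambda_++\frac{\lambda_-}{4},\qquad \delta=\frac1{p\sqrt{\log p}}.$$

The restriction on the ridge parameters in [5, Theorem 1] reads

$$d_+\|\beta\|_\infty\le\lambda_-/4. \tag{1}$$

## 3. THEORETICAL RESULTS

The results hold for all $n$, $p$ and $q$. Their failure probability is $\delta=o(1/p)$. This gives the rate $o(\exp(-n^{c_1}))$ of [5] when $p\to\infty$ has order $\exp(n^{c_1})$. For smaller $p$, the same rate follows on replacing $p$ by $\exp(n^{c_1})$ in $\tau$ and $\delta$, with no change to the proofs.

We begin with estimation.

**Condition 1.** *For some $\kappa>0$, we have $v^{\mathrm T}Cv\ge\kappa\|v\|_2^2$ whenever $\|v_{S^c}\|_1\le M\|v_S\|_1$.*

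**Theorem 1.** *Assume (1), $\lambda_->\tau$, and Condition 1 with $M=L/(\lambda_--\tau)$. With probability at least $1-\delta$, every minimizer satisfies*

$$\|\hat\beta-\beta\|_2\le\frac{L\sqrt q}{n\kappa},\qquad \|\hat\beta-\beta\|_1\le\Big(1+\frac M2\Big)\frac{Lq}{n\kappa}.$$

*In particular, if $\lambda_-=4\sigma\sqrt{n\log p}$ and $\lambda_+\le5\sigma\sqrt{n\log p}$, then*

$$\|\hat\beta-\beta\|_2\le\frac{8\sigma}{\kappa}\sqrt{\frac{q\log p}{n}},\qquad \|\hat\beta-\beta\|_1\le\frac{24\sigma}{\kappa}\,q\sqrt{\frac{\log p}{n}}.$$

**Remark 1.** The statement in [5] leaves $M$ and the tuning constants unspecified. Its proof takes $\lambda_-$ at least twice the noise level, that is, $\lambda_-\ge2\tau$, and yields the cone constant $7\lambda_+/(2\lambda_-)$. In that range our $M$ is at most $3/2+2\lambda_+/\lambda_-$, so our design assumption is no stronger. The printed $l_1$ bound has $\sqrt q$ in place of $q$. Example 1 shows that this is false, and that the constant 8 cannot hold for every tuning constant.

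We turn to signs. Suppose that $C_S$ is invertible, with smallest eigenvalue $\kappa_S\in(0,1]$. For $j\notin S$ let

$$\theta_j=(X_S^{\mathrm T}X_S)^{-1}X_S^{\mathrm T}X_j.$$

Let $\gamma=(a_j\operatorname{sign}(\beta_j)+d_j\beta_j)_{j\in S}$ be the gradient of the penalty at $\beta_S$.

**Condition 2.** *For every $j\notin S$, we have $|\theta_j^{\mathrm T}\gamma|\le(1-\eta)a_j$.*

This is a weighted relative of the Elastic Net conditions in [8, 13]. With equal weights and no ridge term, it is the condition $|\theta_j^{\mathrm T}\operatorname{sign}(\beta_S)|\le1-\eta$ printed in [5].

**Theorem 2.** *Let $0<\eta\le1$, $K_2=4\sigma/\eta$ and $K_3=3/(\eta\kappa_S^{3/2})$. Assume (1) and*

$$\lambda_-\ge K_2\sqrt{n\log p},\qquad \beta_{\min}:=\min_{j\in S}|\beta_j|>K_3\sqrt q\,\lambda_+/n .$$

*With probability at least $1-\delta$, both of the following hold.*

*(a) If Condition 2 holds, every minimizer satisfies $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)$.*

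*(b) If $|\theta_j^{\mathrm T}\gamma|\ge(1+\eta)a_j$ for some $j\notin S$, no minimizer does.*

**Remark 2.** The tuning and signal strength have the same orders as in [5], and Condition 1 is not assumed. The printed theorem has no ridge restriction and uses the unweighted condition. Examples 2 and 3 show that each of these makes it false. Part (b) shows that our replacement condition is necessary up to its margin.

The printed condition, with margin $2\eta$, does imply Condition 2 for every partition if

$$(\lambda_+-\lambda_-)\sqrt q+d_+\|\beta\|_2\le\eta\sqrt{\kappa_S}\,\lambda_-.$$

Indeed, the left side bounds $\|\gamma-\lambda_-\operatorname{sign}(\beta_S)\|_2$, and $\|\theta_j\|_2\le\kappa_S^{-1/2}$, as shown in the Appendix.

**Remark 3.** The primal-dual witness proof has five parts: solve a restricted problem, determine the signs of its solution, check strict dual feasibility, invoke sufficiency of the optimality conditions, and prove uniqueness. The second and third parts have counterparts in (6) and (7) below. The other three are replaced by the single comparison (8). For noiseless basis pursuit, that comparison reduces to the familiar dual certificate inequality, as in [4].

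In Theorem 1, inequality (4) is the one in [7, Lemma 1]. The saving is that (5) gives both norms at once, by absorbing a square as in [2, Theorem 6.1]. The usual separate estimate $\|h\|_1\le(1+M)\sqrt q\|h\|_2$ for the error $h$ would give 40 in place of 24.

## 4. EXAMPLES

These examples justify the corrections and are not used in the proofs. In each, all $a_j$ equal $\lambda=K_1\sqrt{n\log p}$ for an arbitrary constant $K_1>0$, and the conclusion holds for any clustering. The vector $g$ is defined in (2) below.

**Example 1 (the error bounds).** Fix $M\ge1$. Let $X_j=\sqrt n\,e_j$ for $j\in S=\{1,\dots,q\}$. Let the other columns vanish in the first $q$ rows, have squared norm $n$, and satisfy $|C_{jk}|\le1/(2M^2q)$ for $j\neq k$. By Hoeffding's inequality, rescaled random signs provide such columns once $n-q>16M^4q^2\log p$. This permits $p\asymp\exp(n^{c_1})$ and $q\asymp n^{c_2}$ when $c_1+2c_2<1$. On the cone,

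$$v^{\mathrm T}Cv\ge\|v\|_2^2-\frac{\|v_{S^c}\|_1^2}{2M^2q}\ge\frac12\|v\|_2^2,$$

so Condition 1 holds with $\kappa=1/2$.

Take $\beta_j=2\lambda/n$ on $S$ and $d_+\le n/8$, so that (1) holds. For $j\in S$, the number $(n+d_j)\hat\beta_j$ is $2\lambda+\sqrt n\,\epsilon_j$ soft-thresholded at $\lambda$. Hence $\epsilon_j\le0$ implies $\beta_j-\hat\beta_j\ge\lambda/n$. With probability at least $1/2$ this happens for at least half of $S$, and then

$$\|\hat\beta-\beta\|_1\ge\frac{K_1}2\,q\sqrt{\frac{\log p}n},\qquad\|\hat\beta-\beta\|_2\ge K_1\sqrt{\frac{q\log p}{2n}}.$$

Thus the factor $q$ is needed, and the constants must depend on the tuning.

For $q=1$, the error exceeds any fixed multiple of $\sqrt{\log p/n}$ with probability at least $p^{-O(1)}$. So the failure rate $o(\exp(-n^{c_1}))$ cannot hold for that bound when $\log p=o(n^{c_1})$.

**Example 2 (a ridge restriction is needed).** Let $S=\{1,2\}$, $\|X_1\|_2^2=\|X_2\|_2^2=n$ and $X_1^{\mathrm T}X_2=-n/2$. Let all other columns be orthogonal to these two, so both versions of Condition 2 hold. Take all $d_j=n$ and $\beta_S=(4B,B)$, with $B>0$ arbitrarily large. Correct signs force $g_1+4g_2=5\lambda$, that is,

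$$\tfrac{15}2n\hat\beta_2=(X_1+4X_2)^{\mathrm T}\epsilon-\tfrac12nB-5\lambda .$$

The right side is positive with probability less than $1/2$.

**Example 3 (the unweighted condition fails even under (1)).** Let $S=\{1\}$, $\|X_1\|_2^2=\|X_2\|_2^2=n$ and $X_1^{\mathrm T}X_2=0.9n$, with the other columns orthogonal to $X_1$. The printed condition holds with $\eta=0.1$. Take any $\beta_1\ge9\lambda/(4n)$ and all $d_j=d=\lambda/(4\beta_1)$. Correct signs force $g_1=\lambda$, and therefore

$$g_2=(X_2-cX_1)^{\mathrm T}\epsilon+\tfrac54c\lambda,\qquad c=\frac{0.9n}{n+d}\ge0.81 .$$

The right side is Gaussian with mean above $\lambda$, whereas (2) requires $g_2\le\lambda$. The signs are therefore correct with probability less than $1/2$.

## 5. CONCLUSION

Both guarantees for MPR, once correctly stated, follow from coordinatewise stationarity and a Gaussian union bound. Multiplying by the error gives the estimation bounds, and comparing with the projected fit gives the signs. The random events involved depend only on $X$, $S$ and $\epsilon$. The conclusions therefore hold simultaneously for all partitions and all tuning parameters that satisfy the hypotheses.

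## APPENDIX

A standard normal variable $N$ satisfies $\Pr(|N|>t)\le e^{-t^2/2}/t$. Thus $\Pr(|v^{\mathrm T}\epsilon|>\tau)\le\delta/(2p)$ for each fixed $v$ with $\|v\|_2^2\le n$. For any $2p$ such vectors, all the bounds $|v^{\mathrm T}\epsilon|\le\tau$ hold together with probability at least $1-\delta$. The rest is deterministic.

Fix any minimizer $\hat\beta$ and put $h=\hat\beta-\beta$. The one-sided derivatives of $F$ at $\hat\beta$ along each coordinate are nonnegative. Hence

$$g:=X^{\mathrm T}(y-X\hat\beta)-D\hat\beta\quad\text{satisfies}\quad|g_j|\le a_j,\quad g_j\hat\beta_j=a_j|\hat\beta_j|. \tag{2}$$

**Lemma 1.** *Assume (1) and $\|X^{\mathrm T}\epsilon\|_\infty\le\tau$. Then $r=(X^{\mathrm T}X+D)h$ satisfies, for every $j$,*

$$|r_j|\le L,\qquad r_j\hat\beta_j\le(\tau+d_j|\beta_j|-\lambda_-)\,|\hat\beta_j|. \tag{3}$$

*Proof of Lemma 1.* We have $r=X^{\mathrm T}\epsilon-D\beta-g$. Apply (1) and (2). □

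*Proof of Theorem 1.* Work on the event $\|X^{\mathrm T}\epsilon\|_\infty\le\tau$. Use the first bound of (3) on $S$, and the second off $S$, where $\beta_j=0$ and $h_j=\hat\beta_j$:

$$0\le\|Xh\|_2^2\le h^{\mathrm T}r\le L\big(\|h_S\|_1-\|h_{S^c}\|_1/M\big). \tag{4}$$

So Condition 1 applies to $h$. With $x=n\kappa h/L$, inequality (4) and $2|t|\le1+t^2$ give

$$\|x\|_2^2+\|x_{S^c}\|_1/M\le\|x_S\|_1\le\tfrac12\big(q+\|x\|_2^2\big). \tag{5}$$

The outer terms give $\|x\|_2^2\le q$ and $\|x_{S^c}\|_1\le Mq/2$. The middle term is then at most $q$. These are the two general bounds. For the particular tuning, $L\le8\sigma\sqrt{n\log p}$ and $M\le4$. □

*Proof of Theorem 2.* For $j\notin S$ write $X_j=X_S\theta_j+Z_j$, so that $X_S^{\mathrm T}Z_j=0$. Pythagoras' theorem gives $\|Z_j\|_2^2\le n$ and $\|\theta_j\|_2\le\kappa_S^{-1/2}$. Work on the event that all $|X_j^{\mathrm T}\epsilon|$ and $|Z_j^{\mathrm T}\epsilon|$ are at most $\tau$. The hypotheses give $\tau\le\eta\lambda_-/2$, and so $\lambda_-\le L\le2\lambda_+$. Project the fit:

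$$X\hat\beta=X_Sb+z,\qquad b=\hat\beta_S+\sum_{j\notin S}\hat\beta_j\theta_j,\qquad z=\sum_{j\notin S}\hat\beta_jZ_j .$$

*Step 1: the projection has the correct signs.* Since $X_S^{\mathrm T}z=0$, we have $nC_S(b-\beta_S)=(r-Dh)_S$. By (1) and (3), $\hat\beta^{\mathrm T}r\le0$, so

$$\|Dh\|_2^2\le d_+h^{\mathrm T}r\le-d_+\beta^{\mathrm T}r\le qL\lambda_-/4\le qL^2/4 .$$

Together with $\|r_S\|_2\le L\sqrt q$, this yields

$$\|b-\beta_S\|_2\le\frac{3L\sqrt q}{2n\kappa_S}<\eta\sqrt{\kappa_S}\,\beta_{\min}\le\beta_{\min}. \tag{6}$$

Thus $\operatorname{sign}(b)=\operatorname{sign}(\beta_S)$, and the gradient of the penalty at $b$ is $\gamma'=\gamma+D_{SS}(b-\beta_S)$. For $j\notin S$ put $\xi_j=Z_j^{\mathrm T}\epsilon+\theta_j^{\mathrm T}\gamma'$. By (6) and (1),

$$|\xi_j-\theta_j^{\mathrm T}\gamma|\le\tau+\eta d_+\beta_{\min}\le\tfrac34\eta\lambda_-<\eta a_j. \tag{7}$$

*Step 2: compare the minimizer with its projection.* By orthogonality, the loss at $\hat\beta$ minus the loss at $(b,0)$ equals $\frac12\|z\|_2^2-z^{\mathrm T}\epsilon$. On $S$, the convex penalty lies above its tangent at $b$. Off $S$, we have $P_j(t)\ge a_j|t|$. Therefore

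$$\begin{aligned}0\ge F(\hat\beta)-F(b,0)&\ge-z^{\mathrm T}\epsilon+\gamma'^{\mathrm T}(\hat\beta_S-b)+\sum_{j\notin S}a_j|\hat\beta_j|\\&=\sum_{j\notin S}\big(a_j|\hat\beta_j|-\xi_j\hat\beta_j\big).\end{aligned}\tag{8}$$

Under Condition 2, (7) gives $|\xi_j|<a_j$. So (8) forces $\hat\beta_{S^c}=0$. Then $\hat\beta_S=b$, which has the correct signs. This proves (a).

For (b), suppose that $\hat\beta$ has the correct signs. Then $\hat\beta_S=b$, and (2) gives $X_S^{\mathrm T}(y-X\hat\beta)=\gamma'$. For $j\notin S$ it follows that $g_j=(X_S\theta_j+Z_j)^{\mathrm T}(y-X\hat\beta)=\xi_j$. Now (2) and (7) give $|\theta_j^{\mathrm T}\gamma|<(1+\eta)a_j$ for every $j\notin S$. □
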